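# A NOTE ON THE OPTIMAL RATE OF VARIANCE REDUCTION FOR PRESCRIBED OBSERVABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prescribe a smooth positive target density and finitely many nonzero smooth centered observables on a closed connected oriented manifold. We then ask how fast a single $\mathcal C^1$ drift of growing amplitude $c$ can reduce their asymptotic variances. The supremum of the exponents $\gamma$ for which the rate $c^{-\gamma}$ can be reached is $2$ on the two-torus and in dimension at least three. For observables without a common zero, it is $3/2$ on surfaces of genus at least two and $1$ on the two-sphere.

## INTRODUCTION

A divergence free drift leaves the equilibrium of a Langevin diffusion unchanged and lowers the asymptotic variance of its time averages. Franke, Hwang, Ouled Said and Pai (2021) showed that a large drift sends this variance to zero, uniformly over the unit ball of $\mathcal L^2$, exactly when it has no nonconstant first integral in $H^1$ (see [9]). This criterion gives no rate. On the two-sphere no $\mathcal C^1$ drift satisfies it, because the stream function is a first integral. However, a simulation usually serves to compute only finitely many expectations. We therefore prescribe the observables first, let the drift depend on them but not on the amplitude $c$, and ask for the best power of $c$.

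We treat smooth data on closed connected oriented manifolds. No rate can be better than $c^{-2}$. In dimension at least three this rate is attained, except that on four-manifolds with positive Euler characteristic we obtain $c^{-2+\varepsilon}$ for every $\varepsilon>0$. On surfaces there is a topological obstruction. If the centered observables have no common zero, the optimal exponent is $1$, $2$ or $3/2$ according to whether the Euler characteristic is positive, zero or negative. It then depends neither on the metric, nor on the target, nor on the number of observables.

## 1. MATHEMATICAL SETTING

Let $M$ be a closed connected oriented Riemannian manifold of dimension $d\ge2$, with Euler characteristic $\chi(M)$. Let $U$ be a smooth function such that $\pi=e^{-U}d\mathrm{vol}$ is a probability measure. We also regard $\pi$ as a volume form, and we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of the real space $\mathcal L^2(\pi)$. For $u\in H^1(M)$, and for $h$ of mean zero, put

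$$\|u\|_1=\|\nabla u\|,\qquad \|h\|_{-1}=\sup\{\langle h,v\rangle;\ \|v\|_1\le1\}.$$

For vector valued functions, inner products and squared norms are summed over the components.

A *drift* is a Lipschitz vector field $b$ with $\operatorname{div}(be^{-U})=0$. The accelerated diffusion has the generator

$$L_{cb}=\Delta-\nabla U\cdot\nabla+cb\cdot\nabla,\qquad c\ge1 .$$

The asymptotic variance of a mean zero function $f$ is

$$(1)\qquad \sigma^2_{cb}(f)=2\langle f,w\rangle=2\|w\|_1^2,\quad\text{where } L_{cb}w=-f$$

(see [6] and [9]). In particular $\sigma_{cb}$ satisfies the triangle inequality.

We fix a smooth map $f=(f_1,\dots,f_k):M\to\mathbb R^k$ which has mean zero and is not identically zero. Thus $\sigma_{cb}^2(f)=\sum_i\sigma^2_{cb}(f_i)$. The object of this note is the exponent

$$\gamma(f)=\sup\big\{\gamma\ge0;\ \sigma^2_{cb}(f)=O(c^{-\gamma})\text{ as }c\to\infty\text{ for some }\mathcal C^1\text{ drift }b\big\}.$$

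For a given drift, the limit of (1) was identified by Hwang, Normand and Wu (2015), by Rey-Bellet and Spiliopoulos (2015) and by Duncan, Lelièvre and Pavliotis (2016) (see [11], [15] and [6]). Sznitman and Widmayer (2026) proved that the condition of [9] also governs the relaxation time of averages (see [16]). For $d\ge3$ the ergodic flows of Anosov (1974) satisfy this condition, but ergodicity alone provides no rate (see [1]).

The problem of adapting the drift to an observable is raised in [6], where it is solved for Gaussian targets, linear drifts and linear or quadratic observables. Xu (2026) obtained the order $c^{-2}$ for nonradial Hermite polynomials under a planar rotation (see [17]). On tori, Moser's theorem and Diophantine linear flows classically give the same order. We know of no earlier determination of $\gamma(f)$ on general manifolds.

Our constructions solve $b\cdot\nabla g=f$ with both $b$ and $g$ unknown. For measurable transformations of an interval, the analogous problem goes back to Kwapień (1984), and its vector valued form was solved by Ber, Borst, Borst and Sukochev (2021) (see [12] and [3]). We borrow from Anosov and Katok (1970) the idea of distorting a fixed flow by a diffeomorphism (see [2]). The exponent $3/2$ comes from the boundary layers known in cellular flows since Childress (1979) (see [4] and [8]).

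**Remark 1 :** On a surface, a generic $f$ with $k\ge3$ has no zero. This hypothesis cannot simply be dropped from our lower bounds. On the round sphere with uniform $\pi$, a rotation shows that $\gamma(x_1,x_2)=2$, whereas we will see that $\gamma(x_1,x_2,x_3)=1$.

## 2. MAIN RESULTS

We write $\lesssim$ for inequalities up to a constant independent of the amplitude $c$ and of the small scale $\varepsilon$. All variance estimates will come from the next lemma, a crude form of the variational principles of Fannjiang and Papanicolaou (see [8]).

**Lemma 2.1.** *For every drift $b$, every mean zero $f\in\mathcal L^2(\pi)$ and all $u,g\in H^1$ we have*

$$(2)\qquad |\langle f,u\rangle|\le\sigma_{cb}(f)\big(\|u\|_1+c\|b\cdot\nabla u\|_{-1}\big),$$

$$(3)\qquad \sigma_{cb}(f)\le2\|f-b\cdot\nabla g\|_{-1}+2c^{-1}\|g\|_1 .$$

*Proof.* The Poisson equation gives $\langle f,u\rangle=\langle\nabla w,\nabla u\rangle+c\langle w,b\cdot\nabla u\rangle$, which implies (2). Put $r=f-b\cdot\nabla g$. The same identity with $u=g$, together with $\langle f,g\rangle=\langle r,g\rangle$, yields

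$$\|w\|_1^2=\langle r,w\rangle+c^{-1}\langle r,g\rangle-c^{-1}\langle\nabla w,\nabla g\rangle\le R\|w\|_1+R^2/4,$$

where $R=\|r\|_{-1}+c^{-1}\|g\|_1$. Hence $\sqrt2\|w\|_1\le2R$. $\square$

The choice $u=f$ in (2) gives $\sigma_{cb}^2(f)\gtrsim c^{-2}$. Therefore $\gamma(f)\le2$ on every manifold.

### 2.1. The case of surfaces: lower bounds.

Let $d=2$. Locally a drift has a stream function $\psi\in\mathcal C^{1,1}$, characterized by $(b\cdot\nabla u)\pi=\mathrm du\wedge\mathrm d\psi$. Let $Z$ be a smooth function of one variable, and let $h$ be smooth with compact support in the domain of $\psi$. Stokes' formula gives $\int v\,\mathrm dh\wedge\mathrm dZ(\psi)=\int Z(\psi)\,\mathrm dv\wedge\mathrm dh$, so that

$$(4)\qquad\|b\cdot\nabla(hZ'(\psi))\|_{-1}\lesssim\|Z(\psi)\nabla h\| .$$

Call an open set $\Omega$, relatively compact in the domain of $\psi$, a *trap* if some $f_i$ has a constant nonzero sign on $\Omega$ and $\psi$ vanishes somewhere in $\Omega$ but nowhere on $\partial\Omega$. In that case $u=1_\Omega(\delta-|\psi|)_+$ is, for small $\delta$, a Lipschitz first integral with $\langle f_i,u\rangle\ne0$. By (2), the existence of a trap forces $\sigma_{cb}(f)\gtrsim1$.

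**Theorem 2.2.** *Let $d=2$, suppose that $f$ has no zero, and let $b$ be any Lipschitz drift.*

- i) *If $M$ is a sphere, then $\liminf_{c\to\infty}c\,\sigma^2_{cb}(f)>0$.*
- ii) *If $M$ has genus at least two, then $\limsup_{c\to\infty}c^{3/2}\sigma^2_{cb}(f)>0$.*

*Proof.* We may assume that there is no trap.

i) The stream function is global, and we normalize it by $\min\psi=0$. Since $\nabla\psi$ is Lipschitz, $|\nabla\psi|^2\lesssim\psi$. A one-point component of the compact set $\{\psi=0\}$ would have arbitrarily small neighborhoods whose boundaries miss this set, and these would be traps. So $\{\psi=0\}$ contains a continuum of positive diameter. Its $r$-neighborhood has area $\gtrsim r$, and $\psi\lesssim r^2$ there. With $F=(1+\psi/\varepsilon)^{-2}$ it follows that

$$J:=\int F\,d\pi\gtrsim\sqrt\varepsilon .$$

Take $u=Ff$. Then $\langle f,u\rangle\gtrsim J$. From $|\nabla F|^2\lesssim F/\varepsilon$ we get $\|u\|_1^2\lesssim J/\varepsilon$. Inequality (4) with $Z(s)=-\varepsilon(1+s/\varepsilon)^{-1}$ gives $\|b\cdot\nabla u\|_{-1}^2\lesssim\varepsilon^2J$. Thus (2) reads

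$$\sqrt J\lesssim\sigma_{cb}(f)(\varepsilon^{-1/2}+c\varepsilon).$$

The choice $\varepsilon=c^{-2/3}$ proves the claim.

ii) By the Poincaré-Hopf theorem, $b$ has a zero. Take a coordinate disc of radius $R$ centered there on which, say, $f_1\gtrsim1$. Normalize $\psi$ to vanish at the center. On the circle of radius $r$ we have $|\nabla\psi|\lesssim r$, and this circle meets $\{\psi=0\}$ because there is no trap. Hence $|\psi|\le\varepsilon$ on an arc of length $\gtrsim\min(r,\varepsilon/r)$. In every fixed concentric disc we obtain

$$(5)\qquad\pi(|\psi|\le\varepsilon)\gtrsim\varepsilon\log(1/\varepsilon).$$

We use test functions $u=\theta\,\zeta(\psi/\varepsilon)$, where $\theta\ge0$ is a radial cutoff and $\zeta\in\mathcal C_c^\infty(\mathbb R)$. They satisfy $\|u\|_1^2\lesssim1/\varepsilon$. Indeed, if $E$ is a primitive of $(\zeta')^2$, then $E$ is bounded and in the chart

$$\int\theta^2|\nabla\zeta(\psi/\varepsilon)|^2=-\varepsilon^{-1}\int E(\psi/\varepsilon)\operatorname{div}(\theta^2\nabla\psi)\lesssim\varepsilon^{-1}.$$

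Fix $\zeta_0\ge0$ in $\mathcal C_c^\infty(\mathbb R)$ with $\zeta_0=1$ on $[-1,1]$.

Suppose first that every circle contains a point where $\psi$ and $\nabla\psi$ both vanish. Then the right side of (5) improves to $\sqrt\varepsilon$. With $\zeta=\zeta_0$, (2) and (4) give $\sqrt\varepsilon\lesssim\sigma_{cb}(f)(\varepsilon^{-1/2}+c\varepsilon)$. For $\varepsilon=c^{-2/3}$ we even get $\sigma_{cb}^2(f)\gtrsim c^{-4/3}$.

Otherwise there is a closed annulus on which $\psi$ and $\nabla\psi$ have no common zero. In this annulus $\pi(|\psi|\le\varepsilon)\lesssim\varepsilon$. Choose $\theta$ with $\nabla\theta$ supported there, and put

$$a(\varepsilon)=\varepsilon^{-1}\langle f_1,\theta\zeta_0(\psi/\varepsilon)\rangle.$$

By (5), $a(\varepsilon)\gtrsim\log(1/\varepsilon)$. The function $\zeta(s)=\zeta_0(s)-\frac12\zeta_0(s/2)$ has a compactly supported primitive, so (4) gives $\|b\cdot\nabla u\|_{-1}\lesssim\varepsilon^{3/2}$. Moreover $\langle f_1,u\rangle=\varepsilon(a(\varepsilon)-a(2\varepsilon))$. With $c=\varepsilon^{-2}$, inequality (2) becomes

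$$|a(\varepsilon)-a(2\varepsilon)|\lesssim c^{3/4}\sigma_{cb}(f).$$

If the right side tended to zero, summation would give $a(2^{-j})=o(j)$, a contradiction. $\square$

### 2.2. The case of vanishing Euler characteristic.

We now construct drifts. The tools of this subsection are stated for every $M$ other than the two-sphere, since they will be needed again.

Passing to an orthonormal basis of the span of the $f_i$, we assume $\int f\otimes f\,d\pi=\mathrm{Id}$. For each unit vector $\xi$, the function $\xi\cdot f$ takes positive values. By compactness there are nonempty open sets $V_1,\dots,V_n$ such that, for any $z_l\in V_l$, the vectors $f(z_l)$ *positively span* $\mathbb R^k$. This means that every vector is a combination of them with positive coefficients.

Drifts correspond to closed $(d-1)$-forms through $\beta=\iota_b\pi$, and $b\cdot\nabla g=f$ becomes $\mathrm dg\wedge\beta=f\pi$. We will fix a reference form $\beta_0$ and look for a change of variables $\Phi$ with

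$$\Phi^*(f\pi)=\mathrm dG\wedge\beta_0 .$$

Then $\beta=\Phi_*\beta_0$ and $g=G\circ\Phi^{-1}$ solve the problem. The map $\Phi$ need not preserve $\pi$.

If $\chi(M)\neq0$, then $d$ is even and zeros are unavoidable. Put $q=1$ if $\chi(M)<0$, put $q=2$ if $\chi(M)>0$, and let $m=d-q$. Our model zero is the saddle $X=(x'/q,-x''/m)$ on

$$W=\{(x',x'')\in\mathbb R^q\times\mathbb R^m;\ |x'|\le n+2,\ |x''|\le1\}.$$

**Lemma 2.3.** *There are $|\chi(M)|$ disjoint oriented copies of $W$ in $M$ and a smooth closed $(d-1)$-form $\beta_0$ which is a positive constant multiple of $\iota_Xdx$ near each copy and vanishes only at their centers.*

*Proof.* On the two-torus take $\mathrm dy$. For higher genus, pull $\mathrm dy$ back by a double cover of the torus with $|\chi(M)|$ branch points. Near these points it has the form $\mathrm d\operatorname{Im}(z^2)$.

Let $d\ge3$. The indices of the saddles add up to $\chi(M)$, so by Hopf's theorem $X$ extends to $M$ without further zeros. Near each copy write $\iota_Xdx=\mathrm d\alpha$. Gromov's convex integration theorem states that a formal solution of an open ample first order relation, which is a genuine solution near a closed set, can be replaced by a genuine solution without change near that set (see [10] and [7]). We apply it to the relation $\mathrm d\alpha\ne0$ for $(d-2)$-forms. When the derivatives of $\alpha$ along a hyperplane $\ker\tau$ are fixed, $\mathrm d\alpha$ ranges over a translate of $\tau\wedge\Lambda^{d-2}$, a space of dimension $d-1\ge2$. The forbidden set is thus empty or affine of codimension at least two, so the relation is ample. $\square$

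Let $b_0$ be the drift associated with $\beta_0$. For smooth $\mathbb R^k$-valued $d$-forms, write $\omega\sim\omega'$ if $\omega-\omega'=\mathrm dG\wedge\beta_0$ with $G$ smooth. Let $\|\omega\|_{TV}$ denote the total variation.

Put $Q=[0,1]^{d-1}$. A *box* is an oriented embedded copy of $[0,1]\times Q$, with coordinates $(x,y)$, in which $b_0$ is a positive multiple of $\partial_x$. For $\omega=h\,dx\,dy$ put $\mathcal I(\omega)(y)=\int_0^1h(x,y)\,dx$. If $\omega$ is supported in the interior of a box and $\mathcal I(\omega)=0$, then integration in $x$ shows that $\omega\sim0$.

**Lemma 2.4.** *There are disjoint boxes $B_1,\dots,B_N$, which avoid the copies of $W$, and a constant $C_0$ with the following property. Every smooth form $\omega$ which has integral zero and vanishes near the zeros of $b_0$ satisfies $\omega\sim\sum_a\omega_a$, where $\omega_a$ is supported in the interior of $B_a$, $\int\omega_a=0$ and $\|\omega_a\|_{TV}\le C_0\|\omega\|_{TV}$.*

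*Proof.* Every nonstationary orbit meets a fixed compact set disjoint from the copies of $W$. Hence it meets the interior of one of finitely many small transversal cubes. These can be made disjoint one after the other: cover the next cube by smaller ones, and slide these along the flow by short distinct times so that they miss the preceding cubes. This is possible since a short orbit segment meets the preceding cubes in finitely many points. Thickening the cubes gives the boxes.

Transporting a form by the flow preserves its total variation and its class under $\sim$. A partition of unity therefore moves $\omega$ into the interiors of the boxes without increasing the total variation.

It remains to adjust the integrals. The unions of the orbits meeting the interior of $B_a$, for $a=1,\dots,N$, form an open cover of the connected set $\{b_0\ne0\}$. Whenever two of them intersect, the flow carries some bump form from one box into the other. So for each $a\ge2$ there is a scalar form $\tau_a\sim0$, supported inside the boxes, with integral $1$ on $B_a$, $-1$ on $B_1$ and $0$ on the others. Subtracting $\sum_{a\ge2}(\int\omega_a)\tau_a$ finishes the proof. $\square$

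Next we make the boxes fill almost all of $M$. Let $\eta>0$ be small. Constants in $O(\eta)$ and $O(\sqrt\eta)$ will depend only on $f$, $d$, $N$ and $C_0$.

If $\chi(M)\ne0$, choose $|\chi(M)|$ new disjoint oriented embeddings of $W$, of total measure at most $\eta$, which send the sphere $\{|x'|=l,\ x''=0\}$ into $V_l$ for $l=1,\dots,n$. For $q=1$, thicken arcs through $V_n,\dots,V_1,V_1,\dots,V_n$. For $q=2$, thicken discs shaped like thin tubes, closed at one end, around arcs through $V_1,\dots,V_n$.

Outside these sets choose finitely many disjoint closed cubes $K_j$, in oriented charts where $\pi$ is Lebesgue measure. We require that their total measure be at least $1-2\eta$ and that $|f-v_j|\le\eta$ on $K_j$ for some value $v_j$ of $f$. Each $K_j$ contains $N$ disjoint rectangular blocks of measure $A_j=(1-\eta)\pi(K_j)/N$. In each box choose disjoint slabs $I_j\times Q$ with $I_j\subset(0,1)$, one for each $j$, and parametrize each slab affinely by $[0,1]\times Q$.

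The disc theorem says that two families of equally many disjoint oriented embeddings of closed balls in $M$ differ by a diffeomorphism (see [14]). It applies to convex bodies, since their embeddings extend to slightly larger smooth ones. We obtain an orientation preserving diffeomorphism $\Phi_0$ which carries the old copies of $W$ to the new ones and maps the $j$-th slab of $B_a$ affinely onto the $a$-th block of $K_j$.

The form $\omega_0=\Phi_0^*(f\pi)$ has total variation $O(\eta)$ outside the slabs. On the $j$-th slab of any given box it equals $A_jh_j\,dx\,dy$, where $|h_j-v_j|\le\eta$. Moreover

$$(6)\qquad\sum_jA_j=\frac1N+O(\eta),\qquad\sum_jA_jv_j=O(\eta),\qquad\sum_jA_jv_j\otimes v_j=\frac{\mathrm{Id}}N+O(\eta).$$

The following lemma is the heart of the construction. It removes exactly an error which is small only in $L^1$.

**Lemma 2.5.** *Fix a box. Let $e:Q\to\mathbb R^k$ be smooth and vanish near $\partial Q$, with $\int e=0$ and $\int|e|=O(\eta)$. If $\eta$ is small enough, there is a diffeomorphism $T$ supported in the interiors of the slabs such that*

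$$\mathcal I(T^*\omega_0-\omega_0)=-e .$$

*If $d=2$, then $e$ need not vanish near $\partial Q$. In that case $T$ is a diffeomorphism of the closed box which preserves $x$ and is the identity near $x=0$ and $x=1$.*

*Proof.* We first make the error uniformly small. Choose a smooth $w\ge\frac12+|e|/\sqrt\eta$ with $\int_Qw=1$ and $w=1$ near $\partial Q$. Moser's theorem gives an isotopy $\varphi_t$, supported in the interior of $Q$, with $\varphi_0=\mathrm{id}$ and Jacobian $1-t+tw$ (see [13]). Let $\kappa\in\mathcal C_c^\infty(0,1)$ take values in $[0,1]$ and equal $1$ on $[\frac14,\frac34]$. On every slab put $T_1(x,y)=(x,\varphi_{\kappa(x)}(y))$.

By (6) we have $\sum_jA_jh_j=O(\eta)$. So $e_1=\mathcal I(T_1^*\omega_0-\omega_0)$ satisfies $|e_1|=O(\eta)w$, and it has mean zero. Define $e_2$ by

$$w\cdot(e_2\circ\varphi_1)=e+e_1.$$

Then $e_2$ has mean zero, vanishes near $\partial Q$ and is uniformly $O(\sqrt\eta)$.

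We can write $e_2=\sum_{i=1}^{d-1}\partial_iE_i$, where each $E_i$ vanishes near $\partial Q$ and $\partial_iE_i=O(\sqrt\eta)$. Indeed, let $P_i$ denote integration in $y_i$ followed by multiplication by a fixed bump function of $y_i$ of integral one. Then take $\partial_iE_i=(1-P_i)P_1\cdots P_{i-1}e_2$.

Fix functions $\kappa_i\ge0$ in $\mathcal C_c^\infty(\frac14,\frac34)$ with disjoint supports and integral one. Extend $h_j$ smoothly to all $y\in\mathbb R^{d-1}$, keeping $|h_j-v_j|\le2\eta$. With $\mathbf e_i$ the $i$-th coordinate vector, consider the following equation for $\xi\in\mathbb R^k$:

$$(7)\qquad\sum_jA_j\int_0^1\int_0^{\kappa_i(x)\,v_j\cdot\xi}h_j(x,y+\tau\mathbf e_i)\,d\tau\,dx=-E_i(y).$$

By (6), the derivative of the left side in $\xi$ is $\mathrm{Id}/N+O(\eta)$ for all $\xi$. So (7) has a unique solution $\xi_i(y)$, which is smooth and vanishes wherever $E_i$ does. The derivative of the left side in $y_i$, at fixed $\xi$, is $O(\eta)$. Hence $\partial_i\xi_i=O(\sqrt\eta)$. For each $x$ at most one $\kappa_i(x)$ is nonzero, so

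$$T_2(x,y)=\Big(x,\ y+\sum_i\kappa_i(x)\,(v_j\cdot\xi_i(y))\,\mathbf e_i\Big)$$

is a diffeomorphism of the $j$-th slab.

Taking the total derivative of (7) in $y_i$ and summing over $i$ gives $\mathcal I(T_2^*\omega_0-\omega_0)=-e_2$. The form $T_2^*\omega_0-\omega_0$ is supported where $\kappa=1$. Thus $T=T_2\circ T_1$ satisfies

$$\mathcal I(T^*\omega_0-\omega_0)=-w\cdot(e_2\circ\varphi_1)+e_1=-e .$$

For $d=2$, drop the boundary condition on $w$ and use $\varphi_t(y)=\int_0^y(1-t+tw)$ and $E_1(y)=\int_0^ye_2$. Since $E_1(0)=E_1(1)=0$, the argument is unchanged. $\square$

**Proposition 2.6.** *Let $\omega$ be a smooth form with integral zero which vanishes near the zeros of $b_0$, equals $\omega_0$ on the slabs, and has total variation $O(\eta)$ outside them. For small $\eta$ there is a diffeomorphism $T$, supported in the slabs, with $T^*\omega\sim0$.*

*Proof.* Put $\bar v=\sum A_jv_j/\sum A_j=O(\eta)$. Let $0\le\theta\le1$ be a cutoff in the open unit cube with integral at least $1-\eta$. Let $\omega_*$ equal $A_j(v_j-\bar v)\theta\,dx\,dy$ on the $j$-th slab of each box, and zero elsewhere. Then $\mathcal I(\omega_*)=0$ in each box, so $\omega_*\sim0$. Also $\|\omega-\omega_*\|_{TV}=O(\eta)$.

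Lemma 2.4, applied to $\omega-\omega_*$, gives $\omega\sim\sum_a\omega_a$ with $\int\omega_a=0$ and $\|\omega_a\|_{TV}=O(\eta)$. Apply Lemma 2.5 in each $B_a$ with $e=\mathcal I(\omega_a)$. For the resulting $T$ we have

$$T^*\omega\sim(T^*\omega-\omega)+\sum_a\omega_a.$$

The right side is supported inside the boxes and has $\mathcal I=0$ in each of them, so it is $\sim0$. $\square$

**Theorem 2.7.** *If $\chi(M)=0$, there are a smooth drift $b$ and a smooth $g$ with $b\cdot\nabla g=f$. For this drift, $\sigma_{cb}^2(f)=O(c^{-2})$.*

*Proof.* Here $b_0$ has no zero. Apply Proposition 2.6 to $\omega_0$, take $\Phi=\Phi_0\circ T$ and use (3). $\square$

### 2.3. The case of nonzero Euler characteristic.

Orbits passing near a saddle collect an unbounded integral of $f$. We cancel it by creating further zeros on the unstable disc $D=W\cap\{x''=0\}$, at places where $f$ points in other directions.

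**Lemma 2.8.** *Let $0<\delta<\frac12$ and consider one copy of $W$. There are a homeomorphism $\Psi$ and a function $G$, both supported in the interior of $W$, with the following properties.*

- a) *$\Psi$ preserves $D$ and is a diffeomorphism off $D$, and $\Psi^{-1}$ is Lipschitz. The form $\Psi_*\beta_0$ extends to a closed $\mathcal C^1$ form whose vector field is tangent to $D$.*
- b) *$G$ is smooth off $D$, and $\Psi^*\omega_0-\mathrm dG\wedge\beta_0$ extends to a smooth form $\tilde\omega$ which vanishes near the center. On $W$ it has the same integral as $\omega_0$ and no larger total variation.*
- c) *The function $g_1=G\circ\Psi^{-1}$ satisfies $|g_1|+|x''||\nabla g_1|\lesssim|x''|^{-\delta}$.*

*Proof.* For $x'\ne0$ we use the coordinates $t=|x'|$, $\hat x=x'/t$ and $Y=t^{q/m}x''$. The flow preserves $\hat x$ and $Y$, and $dx=t^{-1}dt\,d\hat x\,dY$. Densities will be taken with respect to $dt\,d\hat x\,dY$. Up to a constant factor, which we ignore, $\mathrm dG\wedge\beta_0$ has density $\partial_tG$. Let $\phi$ be the density of $\omega_0$. For each $\hat x$, its values at $(t,Y)=(l,0)$, $l=1,\dots,n$, positively span $\mathbb R^k$.

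We label orbits by $\rho=|Y|$ and $\varpi=(\hat x,Y/\rho)$. Let $\mathcal S$ be the class of smooth functions $h(\rho,\varpi)$ such that, as $\rho\to0$, $h$ converges and $(\rho\partial_\rho)^jh\to0$ for all $j\ge1$, in the $\mathcal C^\infty$ topology in $\varpi$. Put $\mu=m/(m+1+\delta)$, so that

$$(1-\mu)(m+1)=1+\mu\delta,\qquad\mu(m+1)=m-\mu\delta .$$

*Step 1: creating zeros.* Near the $l$-th sphere put $z=(t-l,Y)\in\mathbb R^{1+m}$. Let $\Psi_0$ preserve $\hat x$ and act radially on $z$, as a diffeomorphism off $z=0$. We take it to be $z\mapsto|z|^{\mu-1}z$ for small $|z|$ and the identity for $|z|\ge\frac14$. Near $z=0$, the density of $\Psi_0^*\omega_0$ is

$$\mu|z|^{-1-\mu\delta}\phi(\hat x,|z|^{\mu-1}z).$$

Let $0\le\zeta\le1$ be a cutoff supported in $\{|x'|<n+1,\ |x''|<1\}$ and equal to $1$ on $\{|x'|\le n+\frac12,\ |x''|\le\frac12\}$. The latter set contains the support of $\Psi_0$. Let $p(\rho,\varpi)$ be the integral in $t$ of the density of $\zeta\Psi_0^*\omega_0$. We claim that $\rho^{\mu\delta}p\in\mathcal S$.

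Split this form into pieces $\Psi_0^*(\zeta_l\omega_0)$, with small cutoffs $\zeta_l$ at the spheres, and a smooth compactly supported remainder $h\,dx$. The remainder contributes $\int h(t\hat x,t^{-q/m}Y)\,dt/t$. This is $O(\log(1/\rho))$, as are all its derivatives with respect to $\log\rho$ and $\varpi$. After the substitution $t-l=\rho\tau$, the $l$-th piece contributes

$$\mu\rho^{-\mu\delta}\int_{\mathbb R}(1+\tau^2)^{-\frac{1+\mu\delta}2}\,(\zeta_l\phi)\big(\hat x,\ \rho^\mu(1+\tau^2)^{\frac{\mu-1}2}(\tau,Y/\rho)\big)\,d\tau .$$

The weight is integrable. The operator $\rho\partial_\rho$ acts on $\zeta_l\phi$ as $\mu z\cdot\nabla_z$, and rotations of $Y/\rho$ also act through linear vector fields. These produce bounded functions which vanish at $z=0$. Dominated convergence proves the claim.

*Step 2: exact cancellation.* Let $\vartheta$ be the angle between $z$ and the $t$-axis. Let $\kappa(\vartheta)\ge0$ be a nonzero smooth function which vanishes near this axis. For small $|z|$ we replace $\Psi_0$ by

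$$\Psi(z)=\big(1+a_l(\rho,\varpi)\kappa(\vartheta)\big)^{\frac1{m+1}}|z|^{\mu-1}z,$$

with positive functions $a_l\in\mathcal S$ to be determined. This map is increasing along rays as long as $\rho\partial_\rho a_l$ is small, and it preserves each half-plane $\varpi=\text{const}$.

The quantity $P(\rho,\varpi)=\int_0^\rho p(s,\varpi)s^{m-1}ds$ is the integral of $\zeta\phi$ over the image of the strip $\{|Y|<\rho\}$ in this half-plane. In polar coordinates $(r,\vartheta)$ the measure is $r^m\sin^{m-1}\vartheta\,dr\,d\vartheta$. Passing from $\Psi_0$ to $\Psi$ multiplies the radius $(\rho/\sin\vartheta)^\mu$ of the boundary of the image by $(1+a_l\kappa)^{1/(m+1)}$. This adds to $P$ a term

$$\rho^{\mu(m+1)}F_l(\rho^\mu,a_l,\varpi),\qquad F_l(0,a,\varpi)=Ca\,\phi|_{t=l,\,Y=0},$$

where $C>0$ and $F_l$ is smooth up to $\rho^\mu=0$. By Step 1, the old function $P$ satisfies $h:=\rho^{-\mu(m+1)}P\in\mathcal S$. We therefore have to solve

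$$\sum_lF_l(\rho^\mu,a_l,\varpi)=-h(\rho,\varpi).$$

At $\rho=0$ this is a surjective linear system, and positive spanning provides a positive solution. A partition of unity makes it smooth in $\varpi$. The implicit function theorem, applied along a smooth right inverse of the system, gives the $a_l$ as smooth functions of $(\rho^\mu,h,\varpi)$. Hence $a_l\in\mathcal S$.

To join $\Psi$ with $\Psi_0$, multiply $a_l$ by a fixed cutoff function of $\log\rho/\log\rho_0$ which equals $1$ for $\rho\le\rho_0^2$ and $0$ for $\rho\ge\rho_0$. For small $\rho_0$ this keeps $\rho\partial_\rho a_l$ small. From now on $p$ is computed with $\Psi$. It vanishes for $\rho<\rho_0^2$.

*Step 3: verification.* In the variables $(\log|z|,z/|z|,\hat x)$, the maps $\Psi^{\pm1}$ have bounded derivatives of each positive order, and $|\Psi^{-1}(z)|\asymp|z|^{1/\mu}$. The coefficients of $\Psi_*\beta_0$ are $m\times m$ minors of $\partial_z\Psi^{-1}$. Since $m(1/\mu-1)=1+\delta$, they are $O(|z|^{1+\delta})$ and their gradients are $O(|z|^\delta)$. The field is tangent to $D$ because $X$ is and $\Psi$ preserves $D$. This gives a).

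Every backward orbit in $W\setminus D$ reaches $|x''|=1$. Let $G_0$ be the solution of $\mathrm dG_0\wedge\beta_0=\zeta\Psi^*\omega_0$ which vanishes there. For $t\ge n+1$ it equals $p$. Put $G=\theta(t)G_0$, where $\theta$ decreases from $1$ to $0$ inside $(n+1,n+2)$. Then

$$\tilde\omega=(1-\zeta)\omega_0-\theta'(t)\,p(\rho,\varpi)\,dt\,d\hat x\,dY .$$

This form is smooth because $p$ vanishes for small $\rho$. By Fubini's theorem its second term has the same integral as $\zeta\Psi^*\omega_0=\Psi^*(\zeta\omega_0)$, and no larger total variation. This gives b).

For $t\le\frac12$ we have $G_0=\int_0^\infty h(e^{-\tau/q}x',e^{\tau/m}x'')\,d\tau$ with $h$ smooth and compactly supported. So $|G_0|+|\nabla_{x'}G_0|+|x''||\nabla_{x''}G_0|\lesssim\log(2/|x''|)$ there. For $t\ge\frac12$ we have $\rho\asymp|x''|$. Put

$$[u]=|u|+|\nabla_{\hat x}u|+\rho|\nabla_{t,Y}u|.$$

The density $u$ of $\zeta\Psi^*\omega_0$ satisfies $[u]\lesssim|z|^{-1-\mu\delta}$ near the spheres and $[u]\lesssim1$ elsewhere. Integration in $t$ gives $[G]\lesssim\rho^{-\mu\delta}$.

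Near the spheres, $\Psi$ multiplies $\rho$, as well as lengths in the $z$-directions, by factors comparable to $|z|^{\mu-1}$. Its action on $z$ depends on $\hat x$ only where $|z|\asymp\rho$. Therefore $[g_1]\circ\Psi\lesssim[G]$. Since $\rho\circ\Psi\lesssim\rho^\mu$, we obtain c). $\square$

On surfaces we also need a regularization lemma. Its proof uses the commutator estimate of Constantin, E and Titi (see [5]). For $0<\nu<1$, let $\mathcal B^\nu$ be the space of $\mathcal L^2$ functions which satisfy $\|g(\cdot+z)-g\|_{L^2}\lesssim|z|^\nu$ locally in charts.

**Lemma 2.9.** *Let $d=2$ and let $b$ be a drift. If $b\cdot\nabla g=h$ in the sense of distributions, with $g,h\in\mathcal B^\nu$, then $\sigma_{cb}^2(h)=O(c^{-1-\nu})$.*

*Proof.* Multiplication by Lipschitz functions preserves $\mathcal B^\nu$. By a partition of unity we may thus assume that $g$ is supported in a coordinate disc where $\pi$ is Lebesgue measure. Let the index $\varepsilon$ denote convolution with an even mollifier $j_\varepsilon$. Then $\|g_\varepsilon\|_1\lesssim\varepsilon^{\nu-1}$, and

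$$h-b\cdot\nabla g_\varepsilon=(h-h_\varepsilon)+\operatorname{div}\big((gb)_\varepsilon-g_\varepsilon b_\varepsilon\big)+(b_\varepsilon-b)\cdot\nabla g_\varepsilon .$$

With $\tau_zu=u(\cdot-z)$, we have the identities

$$\langle h-h_\varepsilon,v\rangle=\tfrac12\int j_\varepsilon(z)\langle\tau_zh-h,\tau_zv-v\rangle\,dz,$$

$$(gb)_\varepsilon-g_\varepsilon b_\varepsilon=\tfrac12\iint j_\varepsilon(z)j_\varepsilon(z')(\tau_zg-\tau_{z'}g)(\tau_zb-\tau_{z'}b)\,dz\,dz',$$

$$\langle(b_\varepsilon-b)\cdot\nabla g_\varepsilon,v\rangle=\int(\psi_\varepsilon-\psi)\,\mathrm dv\wedge\mathrm dg_\varepsilon .$$

Since $|\psi_\varepsilon-\psi|\lesssim\varepsilon^2$, they show that each of the three terms has norm $\|\cdot\|_{-1}\lesssim\varepsilon^{1+\nu}$. Now use (3) with $\varepsilon=c^{-1/2}$. $\square$

**Theorem 2.10.** *Suppose that $\chi(M)\ne0$ and that $M$ is not the two-sphere. For each $0<\delta<\frac12$ there is a $\mathcal C^1$ drift $b$ such that*

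- i) *$\sigma_{cb}^2(f)=O(c^{-3/2+\delta})$ if $d=2$;*
- ii) *$\sigma_{cb}^2(f)=O(c^{-2+2\delta})$ if $d=4$ and $\chi(M)>0$;*
- iii) *$\sigma_{cb}^2(f)=O(c^{-2})$ in all other cases.*

*Proof.* The three cases correspond to $m=1$, $m=2$ and $m\ge3$. Apply Lemma 2.8 in every copy of $W$, and extend $\tilde\omega$ by $\omega_0$. By b), Proposition 2.6 applies to $\tilde\omega$, with constants independent of the choices made in the lemma. It gives $T^*\tilde\omega=\mathrm dG'\wedge\beta_0$ with $G'$ smooth. As $T$ is the identity on the copies of $W$, the map $\Phi=\Phi_0\circ\Psi\circ T$ satisfies

$$\Phi^*(f\pi)=\mathrm d(G+G')\wedge\beta_0$$

off the discs $D$. By a), $\Phi_*\beta_0$ defines a $\mathcal C^1$ drift $b$. Off the discs we have $b\cdot\nabla g=f$ with $g=g_1+g_2$. Here $g_2$ is Lipschitz, and $g_1$ is supported in the new copies of $W$, where it satisfies c).

Let $\zeta$ be a cutoff equal to $1$ near zero, and put $g^\varepsilon=g-\zeta(|x''|/\varepsilon)g_1$. The function $b\cdot\nabla g_1=f-b\cdot\nabla g_2$ is bounded. Since $b$ is tangent to the discs, $b\cdot\nabla\zeta(|x''|/\varepsilon)$ is bounded uniformly in $\varepsilon$. Thus c) yields

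$$(8)\qquad\|f-b\cdot\nabla g^\varepsilon\|\lesssim\varepsilon^{m/2-\delta},\qquad\|g^\varepsilon\|_1\lesssim1+\varepsilon^{m/2-1-\delta}.$$

For $m\ge2$, inequality (3) with $\varepsilon=1/c$ proves ii) and iii).

For $m=1$, letting $\varepsilon\to0$ in (8) shows that $b\cdot\nabla g=f$ holds on all of $M$ in the sense of distributions. Moreover $g\in\mathcal B^{1/2-\delta}$. Indeed, we bound $g(\cdot+z)-g$ through the gradient at distance more than $2|z|$ from the arcs $D$, and through the size of $g$ elsewhere. Both regions contribute $O(|z|^{1-2\delta})$ to the squared norm. Lemma 2.9 now proves i). $\square$

### 2.4. The case of the two-sphere.

The proof of Theorem 2.2 suggests a stream function which takes its extreme values on arcs.

**Theorem 2.11.** *Let $M$ be a two-sphere and let $\alpha\ge2$. There is a drift with $\sigma_{cb}^2(f)=O(c^{-3/(1+\alpha)})$. It is Lipschitz if $\alpha=2$ and $\mathcal C^1$ if $\alpha>2$.*

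*Proof.* Let $\mathcal N$ be a norm on $\mathbb R^2$, smooth off the origin and equal to $|y|$ in a cone around the $y$-axis. Choose disjoint arcs $\Gamma_0,\Gamma_1$, each given by $[-1,1]\times\{0\}$ in some chart. Choose $\lambda_0:M\to[0,1]$ such that $\lambda_0$ near $\Gamma_0$, and $1-\lambda_0$ near $\Gamma_1$, are given by $\mathcal N((|x|-1)_+,y)$. On the annulus $M\setminus(\Gamma_0\cup\Gamma_1)$ we take $\lambda_0$ to be a smooth submersion onto $(0,1)$ whose fibers are circles.

We use $\beta_0=\mathrm d\lambda_0$ and a single box, in which $\lambda_0=y$. It runs from the interior of $\Gamma_0$ to the interior of $\Gamma_1$ and is a coordinate rectangle near both arcs. Define $\Phi_0$ and $\omega_0$ as in Section 2.2, with $N=1$ and no copies of $W$, and put

$$e(s)=\frac d{ds}\int_{\{\lambda_0<s\}}\omega_0 .$$

For small $s$, the set $\{\lambda_0<s\}$ is a rectangle together with two fixed caps scaled by $s$. The same holds at the other end, so $e$ is smooth on $[0,1]$. It has mean zero. The slabs contribute $O(\eta)$ to $e$ by (6), and the rest of $\omega_0$ has total variation $O(\eta)$. Hence $\int|e|=O(\eta)$.

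The last part of Lemma 2.5 provides a diffeomorphism $T$ of the annulus such that $\lambda=\lambda_0\circ T^{-1}\circ\Phi_0^{-1}$ satisfies

$$\int_{\{\lambda<s\}}f\,d\pi=0\qquad\text{for all }s.$$

We transport the arcs and their charts by $\Phi_0$. In the caps $\lambda$ is unchanged, and on each side of an arc $(x,\lambda)$ are smooth coordinates up to the boundary.

Integration along the level circles, starting from a lateral side of the box, gives a smooth solution of $\mathrm dg_0\wedge\mathrm d\lambda=f\pi$ on the annulus. It is smooth up to each side of the arcs. In the caps of $\Gamma_0$ it has the form $a(\lambda)+\lambda a_1(\lambda,\vartheta)$, where $\vartheta$ is the polar angle and $a,a_1$ are smooth, and similarly at $\Gamma_1$. So $g_0$ and $\nabla g_0$ are bounded.

Take the stream function $\psi=\Lambda(\lambda)$. Here $\Lambda$ is smooth with $\Lambda'>0$ on $(0,1)$, and it equals $s^\alpha$ near $0$ and $1-(1-s)^\alpha$ near $1$. Near $\Gamma_0$ we have $|\nabla^j\lambda|\lesssim\lambda^{1-j}$, and hence $|\nabla^j\psi|\lesssim\lambda^{\alpha-j}$, for $j=1,2$. The same holds with $1-\lambda$ near $\Gamma_1$. So the drift has the stated regularity, and $g=g_0/\Lambda'(\lambda)$ solves $b\cdot\nabla g=f$ on the annulus.

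Choose a smooth $\zeta$, supported in $[0,1)$ and equal to $1$ near zero, with $\int_0^1\zeta=0$. Put

$$\zeta_\varepsilon=\zeta(\lambda/\varepsilon)+\zeta((1-\lambda)/\varepsilon),\qquad g^\varepsilon=(1-\zeta_\varepsilon)g.$$

Then $\|g^\varepsilon\|_1\lesssim\varepsilon^{1/2-\alpha}$ and $f-b\cdot\nabla g^\varepsilon=\zeta_\varepsilon f$.

Let $v$ have mean zero. The support of $\zeta_\varepsilon$ meets the caps in area $O(\varepsilon^2)$, so their contribution to $\langle\zeta_\varepsilon f,v\rangle$ is $\lesssim\varepsilon^{3/2}\|v\|_{L^4}\lesssim\varepsilon^{3/2}\|v\|_1$. On the sides of the arcs we integrate by parts in $\lambda$. The primitive of $\zeta(\lambda/\varepsilon)$ is $O(\varepsilon)$ and vanishes both at $\lambda=0$ and for $\lambda\ge\varepsilon$, which gives the same bound. By (3),

$$\sigma_{cb}(f)\lesssim\varepsilon^{3/2}+c^{-1}\varepsilon^{1/2-\alpha}.$$

It remains to take $\varepsilon=c^{-1/(1+\alpha)}$. $\square$

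We can now answer the question of the introduction.

**Theorem 2.12.** *Let $M$ be a closed connected oriented Riemannian manifold of dimension $d\ge2$ and let $U$ be smooth. Let $f:M\to\mathbb R^k$ be smooth, of mean zero and not identically zero.*

- i) *If $d\ge3$ or $M$ is the two-torus, then $\gamma(f)=2$.*
- ii) *If $M$ is a surface of genus at least two, then $\gamma(f)\ge3/2$, with equality when $f$ has no zero.*
- iii) *If $M$ is the two-sphere, then $\gamma(f)\ge1$, with equality when $f$ has no zero.*

*Proof.* The upper bounds on $\gamma(f)$ follow from Lemma 2.1 and Theorem 2.2. The lower bounds follow from Theorem 2.7, from Theorem 2.10 with $\delta\to0$, and from Theorem 2.11 with $\alpha\to2$. $\square$

**Remark 2 :** When $\chi(M)\neq0$ our drifts are not smooth, and we do not determine the best exponent among $\mathcal C^\infty$ drifts. We also do not decide whether a $\mathcal C^1$ drift attains the supremum on surfaces other than the torus, or when $d=4$ and $\chi(M)>0$. Finally, the constructions use the centered observables and give no control of the constants. They describe what a drift can achieve and are not sampling algorithms.

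## REFERENCES

- [1] D.V. ANOSOV : Existence of smooth ergodic flows on smooth manifolds. *Mathematics of the USSR-Izvestiya*, 8, 525-552, (1974).
- [2] D.V. ANOSOV AND A.B. KATOK : New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Transactions of the Moscow Mathematical Society*, 23, 1-35, (1970).
- [3] A.F. BER, M.J. BORST, S.J. BORST AND F.A. SUKOCHEV : A multidimensional solution to additive homological equations. arXiv:2107.11248, (2021).
- [4] S. CHILDRESS : Alpha-effect in flux ropes and sheets. *Physics of the Earth and Planetary Interiors*, 20, 172-180, (1979).
- [5] P. CONSTANTIN, W. E AND E.S. TITI : Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics*, 165, 207-209, (1994).
- [6] A.B. DUNCAN, T. LELIÈVRE AND G.A. PAVLIOTIS : Variance reduction using nonreversible Langevin samplers. *Journal of Statistical Physics*, 163, 457-491, (2016).
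- [7] Y. ELIASHBERG AND N. MISHACHEV : *Introduction to the h-Principle*. American Mathematical Society, Providence, (2002).
- [8] A. FANNJIANG AND G. PAPANICOLAOU : Convection enhanced diffusion for periodic flows. *SIAM Journal on Applied Mathematics*, 54, 333-408, (1994).
- [9] B. FRANKE, C.-R. HWANG, A. OULED SAID AND H.-M. PAI : A note on the asymptotic variance of drift accelerated diffusions. *Statistics and Probability Letters*, 175, 109128, (2021).
- [10] M. GROMOV : *Partial Differential Relations*. Springer, Berlin, (1986).
- [11] C.-R. HWANG, R. NORMAND AND S.-J. WU : Variance reduction for diffusions. *Stochastic Processes and their Applications*, 125(9), 3522-3540, (2015).
- [12] S. KWAPIEŃ : Linear functionals invariant under measure preserving transformations. *Mathematische Nachrichten*, 119, 175-179, (1984).
- [13] J. MOSER : On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120, 286-294, (1965).
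- [14] R.S. PALAIS : Extending diffeomorphisms. *Proceedings of the American Mathematical Society*, 11, 274-277, (1960).
- [15] L. REY-BELLET AND K. SPILIOPOULOS : Variance reduction for irreversible Langevin samplers and diffusion on graphs. *Electronic Communications in Probability*, 20, (2015).
- [16] A.-S. SZNITMAN AND K. WIDMAYER : On large drift enhancement for the relaxation time of averages. arXiv:2610.12425, (2026).
- [17] R. XU : Singular-value gap of nonreversible Markov processes. arXiv:2606.01683, (2026).
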